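# Terminal Decisions Determine the Observation Likelihood in Inverse Reinforcement Learning of Bayesian Stopping Time Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal Bayesian stopping agent pays for i.i.d. observations of a hidden state and then announces a decision. Inverse reinforcement learning (IRL) for such agents usually assumes the observation likelihood or works around it. This paper shows that the likelihood can be recovered nonparametrically from terminal decisions. Two agents have the same decision probabilities for all misclassification costs if and only if their likelihoods are Blackwell equivalent, up to inserting blank observations and rescaling the cost of an observation. With two states, this holds for arbitrary likelihoods and comes with an explicit Wiener–Hopf inversion formula. With more states, it holds under a mild moment condition. If mean stopping times are recorded, the inverse learner need not know the misclassification costs. Finally, we give a consistent estimator of the likelihood and, for two states, a polynomial sample complexity bound.

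## 1. Introduction

In sequential hypothesis testing (SHT), an agent buys noisy observations of an unknown state until it is ready to name the state. Its behavior depends on its observation likelihood (its *sensor*), its continue cost and its misclassification costs. An inverse learner records the true state and the terminal decision in many environments, which differ in their misclassification costs. It never sees the agent's observations or beliefs.

Pattanayak and Krishnamurthy (2023) formulated this IRL problem and derived inequalities that give set-valued cost estimates without knowledge of the sensor. Their test compares the observed strategies with one another. It does not recover the sensor, so it cannot say how long an unobserved strategy would take, or how the agent would act under a new prior. This paper answers two questions:

1. Do terminal decisions determine the sensor and the continue cost?
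2. Can the sensor be estimated from finitely many trials when the misclassification costs are unknown too?

The difficulty is that each decision compresses a random number of hidden observations into one symbol. The stopping rule that does so is also hidden, and it depends on the sensor through a dynamic program.

### 1.1 Main results and context

**1. Identification of the sensor.** Theorem 1 gives necessary and sufficient conditions for two agents to make the same terminal decisions. No parametric form or observation space is assumed. Corollary 2 shows that the inverse SHT dataset of Pattanayak and Krishnamurthy, collected over a dense set of unknown environments, determines the sensor up to Blackwell equivalence.

**2. Explicit reconstruction for binary SHT.** Theorem 3 shows that error probabilities, as functions of the costs, trace out the two Wiener–Hopf factors of the hidden log-likelihood ratio.

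**3. Finite samples.** Theorem 4 gives a consistent estimator, and a polynomial sample complexity bound for two-state sensors whose log-likelihood ratio has a bounded density.

Earlier identification results that we know of need the agent's beliefs, information that does not respond to incentives, or Brownian observations. Appendix A discusses this literature. The remaining appendices contain the proofs.

## 2. Identifying the sensor of an optimal stopping agent

### 2.1 Optimal Bayesian stopping agent in multiple environments

The state $x\in\mathcal X=\{0,\dots,X-1\}$, $X\ge2$, has a known prior $\pi$ with full support. An *agent* is a pair $(B,c)$:

- The sensor $B=(B_x)_{x\in\mathcal X}$ is a family of probability densities on an arbitrary observation space. Given $x$, the observations $y_1,y_2,\dots$ are i.i.d. with density $B_x$.
- Each observation costs $c>0$.

A strategy is a possibly randomized stopping time $\tau\ge0$ with a terminal action $a\in\mathcal X$. It induces an *action selection policy* $p(a|x)$. We write $\mathbb P_x,\mathbb E_x$ for state $x$, and $\mathbb P,\mathbb E$ for the prior mixture.

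An *environment* is a cost matrix in $\mathcal S=\{s: s(x,x)=0,\ s(x,a)>0\text{ for }a\neq x\}$. In environment $s$ the agent attains the Bayes risk

$$R(s)=\min\{c\,\mathbb E\tau+\langle s,p\rangle\},\qquad \langle s,p\rangle=\sum_{x,a}\pi(x)p(a|x)s(x,a).\tag{1}$$

Two changes to an agent are invisible. The first replaces $B$ by a *Blackwell equivalent* sensor, meaning that each is a garbling of the other. The second is *dilution*. For $0<\lambda\le1$, let $B^{[\lambda]}$ return a draw from $B$ with probability $\lambda$, and a blank otherwise. One can ignore blanks or simulate them. So, by Wald's identity, $(B,c)$ and $(B^{[\lambda]},\lambda c)$ attain the same pairs $(p,c\,\mathbb E\tau)$.

Both changes preserve the function

$$\psi(\theta)=\frac{1-H(\theta)}{c},\qquad H(\theta)=\int\prod_xB_x(y)^{\theta_x}\,dy,\tag{2}$$

on the open simplex $\{\theta:\theta_x>0,\ \sum_x\theta_x=1\}$. Here $H$ is the Hellinger transform of $B$.

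### 2.2 IRL for the sensor. Main result

Call $B$ *regular* if its densities are positive, define distinct laws, and satisfy $\int B_x^{1+\varepsilon}B_{x'}^{-\varepsilon}<\infty$ for all $x,x'$ and some $\varepsilon>0$. Examples are finite likelihood matrices with positive entries and distinct rows, and distinct members of an exponential family with open natural parameter space. Primes below refer to a second agent.

**Theorem 1 (Identification of the sensor).** *Let $(B,c)$ and $(B',c')$ be agents. Suppose that $X=2$, or that $B$ is regular. Nothing is assumed about $B'$. The following are equivalent.*

*(a) For every $s$ in a dense subset of $\mathcal S$, the agents have a common optimal action selection policy.*

*(b) $R=R'$ on $\mathcal S$.*

*(c) $\psi=\psi'$.*

*(d) If $c'\le c$, then $B'$ is Blackwell equivalent to $B^{[c'/c]}$. If $c'>c$, the same holds with the agents exchanged.*

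Theorem 1 uses no stopping times, but the inverse learner knows $s$. The inverse SHT dataset of Pattanayak and Krishnamurthy makes the opposite choice. There $c=1$, the costs $s_m$ are unknown, and the learner records the policy $p_m$ and the mean stopping time $C_m$ in each environment $m$.

**Corollary 2 (Unknown costs).** *Let $c=1$ and let $(s_m)_{m\ge1}$ be dense in $\mathcal S$. Then*

$$R(s)=\inf_m\{C_m+\langle s,p_m\rangle\}.\tag{3}$$

*Hence, under the hypothesis of Theorem 1, two agents with unit continue cost that produce the same dataset from two dense sequences of environments have Blackwell equivalent sensors. The two sequences may differ.*

### 2.3 Discussion of Theorem 1

**(i) Prediction.** By (d), decisions at one prior determine the agent's optimal action selection policies for every prior, action set and stopping cost.

**(ii) Three actions suffice.** For $X\ge3$, the proof uses only cost matrices with at most three distinct columns. So decision problems with three actions and unrestricted stopping costs identify a regular sensor, however large $X$ is.

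**(iii) Unbounded costs are needed.** Let $X=2$ and let $\log(B_1/B_0)$ be finite and unbounded above, as for Gaussian shifts. Over a bounded set of environments, the agent continues only while its log-likelihood ratio lies in some interval $[-A,A]$. Merge all observations with $\log(B_1/B_0)>2A$ into one symbol. Each of them led at once to action 1, so the optimal strategies can still be run. They remain optimal because the new sensor is a garbling of the old one. The two sensors are not Blackwell equivalent. Thus finitely many environments cannot identify such a sensor exactly, and Section 4 treats approximate recovery.

### 2.4 Outline of proof of Theorem 1

The main implication is (b)$\Rightarrow$(c).

With two states, we make one error very expensive. The test becomes one-sided, and its other error probability becomes a tail probability of the maximum of a random walk. The threshold at which this tail is evaluated is hidden. An approximate translation identity locates it up to one constant. That constant is determined by the cost at which sampling starts and by the kinks of the Bayes risk.

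With more states, adding a near copy of an action reveals the law of the terminal belief. The stopping boundary is curved and unknown, but it is asymptotically flat along typical paths of certain exponentially tilted laws. The overshoots under these laws give the Wiener–Hopf factors of $1-H$ along an open family of lines. Analytic continuation finishes the proof.

## 3. Example. Explicit IRL for binary SHT

Let $X=2$ and $B_0\ne B_1$. Use the weighted costs $L_0=\pi(0)s(0,1)$ and $L_1=\pi(1)s(1,0)$ as coordinates, and write $\alpha=p(1|0)$, $\beta=p(0|1)$. Let $\alpha(L_0,L_1)$ be the value of $\alpha$ under any optimal strategy. Define

$$T(L)=\sup\{L_0:R(L_0,L)=L_0\}.$$

This is the largest $L_0$ at which the agent is willing to announce state 1 without sampling, so it is observable.

The hidden quantities are $\xi=\log(B_1(y)/B_0(y))\in[-\infty,\infty]$ and its partial sums $S_n$, with $S_0=0$. Put

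$$W_0=\sup_nS_n,\quad W_1=\sup_n(-S_n),\quad q_x=\mathbb P_x(W_x=0),\quad N_\pm=\inf\{n:\pm S_n>0\},$$

and $k=c\,\mathbb E_1N_+/q_0$. We abbreviate $\theta=(1-t,t)$ by $t$.

**Theorem 3 (Reconstruction for binary SHT).**

1. *At every continuity point $z>0$ of the law of $W_0$,*
$$\mathbb P_0(W_0>z)=\lim_{L\to\infty}\alpha\big(T(Le^z)+\pi(1)k(e^z-1),\,L\big).$$
*Exchanging the states gives the law of $W_1$, with the same $k$.*
2. *For $0<t<1$,*
$$\psi(t)=\frac1{k\;\mathbb E_0e^{tW_0}\;\mathbb E_1e^{(1-t)W_1}}.\tag{4}$$
3. *$R$ determines $k$. If $\xi$ has no finite atoms, then $k=c/(q_0q_1)$, where*
$$1-q_0=\lim_{L\to\infty}\lim_{u\downarrow T(L)}\alpha(u,L),\qquad c=L_*\lim_{L\downarrow L_*}(1-\alpha-\beta)(L,L),$$
*$L_*=\sup\{L:R(L,L)=L\}$, and $q_1$ is obtained symmetrically.*

## 4. Finite sample performance analysis

Let $c=1$. The inverse learner records $K$ independent trials $(x_{m,j},a_{m,j},\tau_{m,j})$ in each of $M$ environments with unknown costs. The empirical form of (3) is

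$$\hat R(s)=\min_{m\le M}\frac1K\sum_{j=1}^K\big[\tau_{m,j}+s(x_{m,j},a_{m,j})\big].$$

We measure error by the Le Cam distance $\Delta$. This is the least $\varepsilon$ such that each sensor can be garbled to within total variation $\varepsilon$ of the other in every state. Write $R_B$ for the risk of sensor $B$. For $X=2$, let $\mathcal B_D$ be the class of sensors for which $\xi$ has a probability density on $\mathbb R$ bounded by $D$ in both states.

**Theorem 4 (Estimation of the sensor).**

1. Consistency. *Suppose $X=2$ or $B$ is regular, and $(s_m)$ is dense in $\mathcal S$. Fix a dense sequence $(u_i)$ in $\mathcal S$. Let $\hat B$ minimize*
$$\sum_i2^{-i}\min\{1,|R_{\hat B}(u_i)-\hat R(u_i)|\}$$
*over all sensors, to within $1/M$. If $M\to\infty$ and $K/\log M\to\infty$, then $\Delta(\hat B,B)\to0$ almost surely.*
2. Sample complexity. *Let $X=2$ and $B\in\mathcal B_D$. There is $C=C(D,\pi)$ such that the following holds for $L\ge C$ and $0<\delta<1$. Suppose the weighted costs of the environments lie in $[0,L^2]^2$ and form a $1/L$-net of it, and $K\ge L^6\log(M/\delta)$. Let $\hat B$ minimize $\sup_{[0,L^2]^2}|R_{\hat B}-\hat R|$ over $\mathcal B_D$, to within $1/L$. Then, with probability at least $1-\delta$,*
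$$\Delta(\hat B,B)\le C\,L^{-1/4}\log L.$$

Such a net needs $O(L^6)$ environments. Hence a number of trials polynomial in $1/\varepsilon$ gives accuracy $\varepsilon$. We have not optimized the exponents, and we make no claim about computation time.

## 5. Discussion and extensions

The terminal decisions of an optimal sequential tester determine its sensor and continue cost, except for changes that affect no decision. Three questions remain open. For $X\ge3$, we do not know whether regularity can be dropped, or whether two-action problems suffice. We also do not treat continue costs that vary with time or state.

## Appendix A. Context and perspective

*(a) IRL with partial observations.* Pattanayak and Krishnamurthy (2023) build on the revealed preference test of Caplin and Dean (2015); see also Krishnamurthy (2025). Choi and Kim (2011) and Jarrett and van der Schaar (2020) infer costs given an observation model. Inverse filtering (Mattila et al., 2017) recovers the sensor from the agent's posterior beliefs.

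*(b) Identification from choices.* Lu (2016) recovers a private information structure that stays fixed as the menu varies. Our added action in Appendix D is in the spirit of his test acts, but here the stopping rule responds to the menu, and the law of the terminal belief is only an intermediate step. Integrating choice probabilities over incentives to recover a value function, as in (a)$\Rightarrow$(b), is standard (Caplin et al., 2020). Fudenberg et al. (2020) identify the drift and boundary of a Brownian model from choices and response times. Duraj and Lin (2022) identify the cost of time from such data without knowing the experiment. Morris and Strack (2019) derive the static information cost induced by sequential sampling. Li and Liu (2026) rank experiments under sequential sampling using small-cost asymptotics and Kullback–Leibler divergences. We take the term dilution from Pomatto et al. (2023).

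*(c) Random walks.* The link between one-sided stopping and the maximum of a walk goes back to Darling et al. (1972). The constant $c/k$, and its role in locating optimal boundaries, are due to Lorden (1977). Chaumont and Doney (2017) and Kwaśnicki (2019) recover a walk from fluctuation data. In our problem the fluctuation data must first be extracted from decisions.

## Appendix B. Standard facts and the elementary implications

We use four standard results.

**(F1) Dynamic programming** (Arrow et al., 1949). The value of (1), as a function of the belief, is the unique bounded solution of Bellman's equation. A strategy is optimal if and only if it almost surely always chooses a minimizer in that equation.

**(F2) Wiener–Hopf factorization and duality** (Feller, 1971, XII.2 and XVIII.3). Let $\mu$ be a measure on $\mathbb R$ of mass less than 1, and weight finite paths by products of $\mu$. Let $\chi_\pm$ be the total weight of paths ending at $N_\pm$. Let $\chi_0$ be that of paths with $S_1,\dots,S_{n-1}>0=S_n$, $n\ge1$. Then
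$$1-\mu(\mathbb R)=(1-\chi_0)(1-\chi_+)(1-\chi_-).$$
Also, a random walk tending to $+\infty$ has $\mathbb EN_+=1/\mathbb P(S_n>0\text{ for all }n\ge1)$.

**(F3) Overshoots** (Asmussen, 2003, VIII.1–2). Let a walk have finite positive mean. Put $U=S_{N_+}$ and $N(b)=\inf\{n:S_n>b\}$, and let $b\to\infty$. In the nonlattice case, $S_{N(b)}-b$ converges in law to the density $\mathbb P(U>u)/\mathbb EU$, $u\ge0$. If the steps generate $h\mathbb Z$ and $b\notin h\mathbb Z$, then $S_{N(b)}-h\lceil b/h\rceil$ converges to the law with mass $h\,\mathbb P(U>jh)/\mathbb EU$ at $jh$, $j\ge0$. In both cases the limit has support starting at 0 and, given $h$, determines the law of $U$.

**(F4) Experiments** (Blackwell, 1953; Torgersen, 1991). Sensors are Blackwell equivalent if and only if their likelihood ratios have the same laws. The equivalence classes form a compact metric space under $\Delta$. For $X=2$, $\Delta(B,B')$ is at most twice the largest difference, over $p\in[0,1]$, between $\int\min\{(1-p)B_0,pB_1\}$ and the same integral for $B'$.

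**(a)$\Rightarrow$(b).** $R$ is concave and 1-Lipschitz in the sup norm, and $R(0)=0$. An optimal policy gives the supergradient $(\pi(x)p(a|x))$. At a point of differentiability, nearby supergradients converge to the gradient. So (a) gives $\nabla R=\nabla R'$ almost everywhere, and $R=R'$.

**(c)$\Rightarrow$(d).** The transform of $B^{[\lambda]}$ is $1-\lambda+\lambda H$. So the two sensors compared in (d) have the same transform. By uniqueness of Laplace transforms, their likelihood ratios have the same laws on the set where all densities are positive. If $X=2$, the remaining mass lies at $\xi=-\infty$ under $\mathbb P_0$ and at $\xi=+\infty$ under $\mathbb P_1$. If $B$ is regular, no mass remains. Now apply (F4).

**(d)$\Rightarrow$(a)** was shown in Section 2.1.

**Corollary 2.** The $m$th term in (3) lies between $R(s)$ and $R(s)+2\|s-s_m\|_\infty$. This proves (3). Then apply Theorem 1 with $c=c'=1$. ∎

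## Appendix C. Proof of Theorem 1 for two states, and of Theorem 3

If $B_0=B_1$, then $R=\min(L_0,L_1)$ and $\psi=0$. Otherwise $\rho=\int\sqrt{B_0B_1}<1$, and the likelihood ratio test on $n$ observations has $\alpha,\beta\le\rho^n$. Then $R(L,L)=O(\log L)$. So $R$ distinguishes the two cases, and we assume $B_0\ne B_1$.

### C.1 The factorization

We have $\mathbb P_1(N_+>n)\le\rho^n$ and
$$q_0=1-\mathbb E_1e^{-S_{N_+}}\ge\mathbb E_1(1-e^{-\xi})^+\ge1-\rho.$$
The same bound holds for $q_1$. Let
$$\zeta=\sum_{n\ge1}\mathbb P_1(S_1,\dots,S_{n-1}>0=S_n).$$
By change of measure and time reversal, $\zeta$ is unchanged when the states are exchanged. Splitting at the first return to 0 gives $\mathbb P_1(S_n>0\ \forall n\ge1)=(1-\zeta)q_1$. By (F2),

$$\kappa:=\frac{\mathbb E_1N_+}{q_0}=\frac1{(1-\zeta)q_0q_1},\qquad k=c\kappa.\tag{5}$$

In particular, $k$ is symmetric in the two states.

Apply (F2) to $e^{tz}\,\mathbb P_0(\xi\in dz)$, which has mass $H(t)$. Here $\chi_0=\zeta$ and
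$$\chi_+=\mathbb E_0[e^{tS_{N_+}};N_+<\infty],\qquad \chi_-=\mathbb E_1[e^{-(1-t)S_{N_-}};N_-<\infty].$$
Each maximum is a geometric sum of ladder heights, so

$$\mathbb E_0e^{tW_0}=\frac{q_0}{1-\chi_+},\qquad\mathbb E_1e^{(1-t)W_1}=\frac{q_1}{1-\chi_-}.\tag{6}$$

Together with (5), this proves (4). From now on we write $W=W_0$.

### C.2 Locating the hidden threshold

Put $w_x=c\pi(x)$. This subsection uses only $w_0,w_1>0$. When the log-likelihood ratio is $z$, the remaining cost of a strategy is proportional to
$$w_0\mathbb E_0\tau+w_1e^z\mathbb E_1\tau+L_0\alpha+L_1e^z\beta.$$
So stopping with action 1 is optimal at $z$ if and only if $L_0\le\Phi(z,L_1)$, where

$$\Phi(z,L)=\inf_{\text{strategies with }\alpha<1}\frac{w_0\mathbb E_0\tau+w_1e^z\mathbb E_1\tau+Le^z\beta}{1-\alpha}.\tag{7}$$

In particular, $T(L)=\Phi(0,L)$.

The function $\Phi$ is concave and nondecreasing in $(e^z,Le^z)$, and $e^z\min(w_1,L)\le\Phi\le Le^z$. It is therefore continuous, and strictly increasing in $z$ from 0 to $\infty$. Hence action 1 is optimal exactly for $z\ge\overline z$, where $\Phi(\overline z,L_1)=L_0$, and $\overline z$ is continuous in the costs. Symmetrically, action 0 is optimal exactly for $z\le\underline z$. If $\underline z<\overline z$, continuing is optimal on $[\underline z,\overline z]$.

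Let $d(z,L)=\overline z-\underline z$ at the costs $(\Phi(z,L),L)$, where $\overline z=z$. This function is continuous. A fixed-sample test with $\rho^n\le1/L$ gives $\Phi(z,L)\le Ce^z\log L$ for $z\ge0$, $L\ge2$. Optimality of action 0 at $\underline z$ gives $Le^{\underline z}\le\Phi(z,L)$. Thus

$$e^{-d(z,L)}\le C(\log L)/L\qquad(z\ge0,\ L\ge2).\tag{8}$$

Constants in this subsection depend only on $w_0,w_1$ and an upper bound for $\rho$.

For $d>0$, let $\sigma_d$ be the strategy that continues while $-d\le S_n\le0$. It takes action 1 on exit above and action 0 on exit below. Let $\nu(d)$ and $r(d)$ be its values of $\mathbb E_1\tau/(1-\alpha)$ and $\beta/(1-\alpha)$. Define $\sigma_{d-}$ and $r(d-)$ in the same way, continuing while $-d<S_n\le0$. By (F1), both strategies attain the infimum (7) when $d=d(z,L)>0$.

**Lemma 5.** *For all large $L$ and all $z\ge0$:*

*(i) $\big|\Phi(z,L)-T(Le^z)-w_1\kappa(e^z-1)\big|\le Ce^z(\log L)^2/L$.*

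*(ii) Let $P$ be either $\mathbb P_0(W\ge z)$ or $\mathbb P_0(W>z)$. Then $R(\cdot,L)$ has a supergradient at $\Phi(z,L)$ in $[P-C(\log L)/L,\,P]$.*

*Proof.* (i) The objectives defining $\Phi(z,L)$ and $T(Le^z)$ differ only in the coefficient of $\mathbb E_1\tau$. Inserting the minimizer of each into the other gives
$$w_1(e^z-1)\,\nu(d(z,L))\le\Phi(z,L)-T(Le^z)\le w_1(e^z-1)\,\nu(d(0,Le^z)).$$
Under $\sigma_d$ we have $\beta\le e^{-d}$, so
$$0\le\mathbb E_1N_+-\mathbb E_1\tau\le\sum_{n\ge0}\min(\rho^n,e^{-d})\le C(1+d)e^{-d}.$$
Since $e^{S_n}$ is a nonnegative $\mathbb P_0$-supermartingale, the walk ever rises by $d$ with $\mathbb P_0$-probability at most $e^{-d}$. So $0\le1-\alpha-q_0\le e^{-d}$. Hence $|\nu(d)-\kappa|\le C(1+d)e^{-d}$, and (8) gives (i).

(ii) At the costs $(\Phi(z,L),L)$, take action 0 once $S_n\le\underline z$. Take action 1 once $S_n\ge z$, or alternatively once $S_n>z$. Both strategies are optimal, so their values of $\alpha$ are supergradients. Each falls short of $P$ by the probability of falling to $\underline z$ first and then reaching the upper set. This is at most $e^{-d(z,L)}$. ∎

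### C.3 Proof of (b)$\Rightarrow$(c)

Suppose $R=R'$, so that $T=T'$. Observations with $\xi=0$ are blanks. Undoing this dilution changes none of $R,\psi,k$, so assume that neither $\xi$ nor $\xi'$ has an atom at 0.

Supergradients of a concave function are nonincreasing. So Lemma 5(ii) gives, for $z,z'\ge0$,

$$\mathbb P_0(W\ge z)>\mathbb P'_0(W>z')\ \Longrightarrow\ \Phi(z,L)\le\Phi'(z',L)\text{ for all large }L,\tag{9}$$

and likewise with the agents exchanged.

**Step 1: $q_x=q'_x$.** If $q_0<q'_0$, then (9) applies with $z'=0$ and some $z>0$. It gives $\Phi(z,L)\le T(L)=\Phi(0,L)$, contradicting strict monotonicity. The other cases are symmetric.

**Step 2: $c=c'$.** Put $\mathrm{TV}=1-\int\min(B_0,B_1)$ and $L_0=L_1=L$. At level $z$, one further observation lowers the expected stopping cost by
$$L\Big[\min(1,e^z)-\int\min(B_0,e^zB_1)\Big]\le L\cdot\mathrm{TV}\cdot\min(1,e^z),$$
with equality at $z=0$. It costs $w_0+w_1e^z\ge c\min(1,e^z)$, with equality only at $z=0$.

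So for $L\le c/\mathrm{TV}$ the stopping cost solves Bellman's equation, and stopping is strictly optimal at every $z\ne0$. For $L>c/\mathrm{TV}$, continuing is strictly optimal at 0. Thus $L_*=c/\mathrm{TV}$.

Continuation values are continuous in $L$, and $\xi\neq0$ almost surely. Hence $\mathbb P(\tau=1)\to1$ and $\alpha+\beta\to1-\mathrm{TV}$ as $L\downarrow L_*$. This limit is the right derivative of $R(L,L)$ at $L_*$. So $R$ determines $\mathrm{TV}$ and $c$.

**Step 3: $k=k'$.** By (5), this holds if $\zeta=\zeta'$. Otherwise we may assume $\zeta>\zeta'$. Then $k>k'$ and $\zeta>0$. We derive a contradiction.

Some $S_n$, $n\ge1$, has an atom at 0. So $\xi$ has finite atoms $h>0$ and $-\tilde h<0$, and $W$ has an atom at $z_n=nh$ for every $n\ge1$. Choose $u$ strictly between $\mathbb P_0(W>z_n)$ and $\mathbb P_0(W\ge z_n)$. Choose $z'_n\ge0$ with $\mathbb P'_0(W>z'_n)\le u\le\mathbb P'_0(W\ge z'_n)$. Applying (9) in both directions gives the exact identity

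$$\Phi(z_n,L)=\Phi'(z'_n,L)\quad\text{for all large }L.\tag{10}$$

*The shifts $p_n=z'_n-z_n$ are distinct and bounded.* By (10) and Lemma 5(i),
$$\lim_{L\to\infty}\big[T(Le^{p_n})-T(L)\big]=\pi(1)\big[e^{z_n}(k-k'e^{p_n})-(k-k')\big].$$
If $p_n\le0$, the left side is at most 0 and the right side is positive. So $p_n>0$. The left side is then nonnegative, which forces $k-k'e^{p_n}>0$. Hence $0<p_n<\log(k/k')$, and the display determines $z_n$ from $p_n$. The $p_n$ therefore generate a dense subgroup of $\mathbb R$.

*The kinks of $\Phi$.* Suppose $d=d(z,L)>0$. We claim that the superdifferential of $\Phi(z,\cdot)$ at $L$ is the interval with endpoints $e^zr(d)$ and $e^zr(d-)$. Both are supergradients, since $\sigma_d$ and $\sigma_{d-}$ attain (7). Conversely, each one-sided derivative is the limit of $e^zr(d(z,\tilde L))$ as $\tilde L\to L$ from that side. Stopped paths are almost surely finite, so $r$ has right limit $r(d)$ and left limit $r(d-)$ at $d$. Continuity of $d(z,\cdot)$ proves the claim. It holds for both agents.

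For each of $\sigma_d$ and $\sigma_{d-}$, a change of measure gives
$$e^{-d}-\frac{\beta}{1-\alpha}=\frac{\mathbb E_0[e^{-d}-e^{S_\tau};\,a=0]}{\mathbb P_0(a=0)}.$$
Passing from $\sigma_{d-}$ to $\sigma_d$ changes only paths that had stopped exactly at $-d$. So the denominator cannot increase and the numerator cannot decrease. If $d=j\tilde h$, the path of $j+1$ steps equal to $-\tilde h$ increases the numerator strictly. Thus

$$0<r(d)\le r(d-)\le e^{-d},\qquad r(j\tilde h)<r(j\tilde h-)\quad(j\ge1).\tag{11}$$

*A forced periodicity.* For a concave $f$ with positive slopes, let
$$\Gamma(f)=\bigcup_L\big(\log\partial_+f(L),\ \log\partial_-f(L)\big).$$
Write $E\simeq E'$ if two sets agree on some half-line $(-\infty,b)$. By (10) and (11), the functions $T$, $\Phi(z_n,\cdot)$ and $\Phi'(z'_n,\cdot)$ have positive slopes tending to 0. So points far to the left in their sets $\Gamma$ come from large $L$.

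Each $d(z,\cdot)$ is continuous and tends to infinity, so it takes all large values. Match equal values of $d$ in the description of the superdifferentials, separately for each agent. With $E=\Gamma(T)$ and (10), this gives
$$E+z_n\simeq\Gamma(\Phi(z_n,\cdot))\simeq\Gamma(\Phi'(z'_n,\cdot))\simeq E+z'_n.$$
So $E\simeq E+p_n$ for every $n$.

Let $\tilde E$ be the $p_1$-periodic set with $\tilde E\simeq E$. The sets $\tilde E$ and $\tilde E+p_n$ are $p_1$-periodic and agree on a half-line, so they are equal. Thus $\tilde E$ is open and invariant under a dense group, and must be empty or $\mathbb R$. But $E$ is unbounded below, by (11). Its complement is also unbounded below, since it contains every $\log\partial_+T(L)$. This is a contradiction, so $k=k'$.

**Step 4: the maxima have the same laws.** Suppose $\mathbb P_0(W>z')>\mathbb P'_0(W>z')$ for some $z'\ge0$. Then (9) applies with some $z>z'$. But Lemma 5(i), Step 3 and the monotonicity of $T$ give
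$$\liminf_{L\to\infty}\,[\Phi(z,L)-\Phi'(z',L)]\ge\pi(1)k(e^z-e^{z'})>0,$$
a contradiction. Exchanging the agents shows that $W_0$ has the same law for both. Exchanging the states shows the same for $W_1$. By (4), $\psi=\psi'$. ∎

### C.4 Completion of the proof of Theorem 3

Statement 2 was proved in C.1. For statement 1, take $0\le z_1<z<z_2$. By Lemma 5(i), $T(Le^z)+\pi(1)k(e^z-1)$ lies strictly between $\Phi(z_1,L)$ and $\Phi(z_2,L)$ for large $L$. By Lemma 5(ii), all limit points of $\alpha$ lie in $[\mathbb P_0(W>z_2),\mathbb P_0(W>z_1)]$. Let $z_1,z_2\to z$.

The same sandwich with $z_1=0$ and $z_2\downarrow0$ gives the formula for $q_0$. The rest of statement 3 follows from Steps 2 and 3 and from (5), since $\zeta=0$ when there are no finite atoms. ∎

## Appendix D. Proof of Theorem 1 for three or more states

Let $B$ be regular and $R=R'$. By continuity, $R=R'$ on the closure of $\mathcal S$. Fix any two states and label them 0 and 1. Put
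$$\ell_n(x)=\prod_{i\le n}B_x(y_i),\qquad S_n=\log\frac{\ell_n(1)}{\ell_n(0)}.$$
We describe an action by its weighted cost vector $(\pi(x)s(x,a))_x$, and write $e_x$ for the unit vectors.

*Problem $L$* has two actions. Action 0 has vector $Le_1$ and action 1 has vector $Le_0$. Let $\tau$ be the first time at which stopping is optimal.

Deleting the continue costs in the states $x\ge2$ only favors continuing, and it leaves the problem of C.2 with $L_0=L_1=L$. So $\tau$ is at most the exit time of $S_n$ from that problem's interval $(\underline z,\overline z)$. For a regular sensor, $\tau$ therefore has geometric tails under every i.i.d. law whose marginal is equivalent to $B_0$.

At a fixed belief, the stopping cost divided by $L$ is constant in $L$, while the continuation value divided by $L$ is strictly decreasing. So each belief has a tie between stopping and continuing for at most one $L$. For fixed $n$, the events of a tie at time $n$ are thus disjoint for different $L$. Outside a countable set of $L$, neither agent meets a tie, almost surely. We use only such $L$.

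**Step 1: the terminal beliefs have the same laws.** Take $v\in\mathbb R^X$ with $v_1>0>v_2$, and add an action 2 with vector $Le_0+\varepsilon v$. For small $\varepsilon\ge0$, actions 0, 1, 2 are best in states 0, 1, 2 respectively. For each $x\ge3$, let action $x$ duplicate an action that is best in state $x$. Subtracting row minima shifts both risks by the same constant and gives a matrix in the closure of $\mathcal S$. So the agents have the same risk $R_\varepsilon$ in this problem. In particular, both have $\tau\ge1$ for large $L$, which we now assume.

Let $\bar\ell_n=\ell_n/(\pi\cdot\ell_n)$, a bounded vector. The stopping cost is $g_\varepsilon(\bar\ell_n)$, where
$$g_\varepsilon(\ell)=\min\{L\ell(1),\ L\ell(0)-\varepsilon(v\cdot\ell)^-\},\qquad u^-=\max(-u,0).$$
If $\tau_\varepsilon$ is optimal in the perturbed problem, then
$$\mathbb E(g_0-g_\varepsilon)(\bar\ell_\tau)\le R_0-R_\varepsilon\le\mathbb E(g_0-g_\varepsilon)(\bar\ell_{\tau_\varepsilon}).$$
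The value functions converge uniformly as $\varepsilon\downarrow0$, and there are no ties. So almost surely $\tau_\varepsilon=\tau$ for small $\varepsilon$. By bounded convergence,

$$\lim_{\varepsilon\downarrow0}\frac{R_0-R_\varepsilon}{\varepsilon}=\mathbb E\big[(v\cdot\bar\ell_\tau)^-;\ \ell_\tau(0)\le\ell_\tau(1)\big].\tag{12}$$

Put $\Lambda_x=\ell_\tau(x)/\ell_\tau(0)$ for $x\ge1$. The part of (12) with $\ell_\tau(0)=0$ does not depend on $v_0$. The rest equals $\mathbb E_0[(v_0+\sum_{x\ge1}v_x\Lambda_x)^-;\Lambda_1\ge1]$. Differentiating in $v_0$ gives the law of $\sum_{x\ge1}v_x\Lambda_x$ on $\{\Lambda_1\ge1\}$. So the two agents' measures $\mathbb P_0(\Lambda\in\cdot\,,\Lambda_1\ge1)$ have Fourier transforms that agree on an open set.

These measures live on the nonnegative orthant. In each variable separately, their transforms extend analytically to the upper half-plane and continuously to its boundary. By Schwarz reflection, such a function vanishes identically if it vanishes on a real interval. Applying this one variable at a time shows that the measures are equal.

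By change of measure, the $\mathbb P_x$-laws of $\bar\ell_\tau$ agree on $\{0<\ell(0)\le\ell(1)\}$ for every $x$. Symmetrically, they agree on $\{0<\ell(1)\le\ell(0)\}$. The union has probability one under $B$, so the laws agree everywhere.

**Step 2: $B'$ is regular.** By Step 1, the two stopped samples are Blackwell equivalent. Each contains its first observation. The laws of the stopped sample of $B$ are distinct and mutually absolutely continuous, so the same is true of the $B'_x$.

For $B$, the Cauchy–Schwarz inequality gives
$$\mathbb E_x\Big(\frac{\ell_\tau(x)}{\ell_\tau(x')}\Big)^{\varepsilon}\le\sum_n\Big(\int B_x^{1+2\varepsilon}B_{x'}^{-2\varepsilon}\Big)^{n/2}\mathbb P_x(\tau=n)^{1/2}.$$
This is finite for small $\varepsilon$, since the integral tends to 1 and $\tau$ has geometric tails. The left side is the same for $B'$. By Jensen's inequality it bounds $\int(B'_x)^{1+\varepsilon}(B'_{x'})^{-\varepsilon}$. So $B'$ is regular.

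By Hölder's inequality, $H$ and $H'$ are now finite, and hence real analytic, on a neighborhood of the closed simplex in the hyperplane $\sum_x\theta_x=1$.

**Step 3: common exponential tilts.** For $\theta$ in this neighborhood, let $\mathbb P_\theta$ make the observations i.i.d. with density $\prod_xB_x^{\theta_x}/H(\theta)$. For Borel sets $A$,
$$\mathbb E_0\Big[\prod_{x\ge1}\Lambda_x^{\theta_x};\ S_\tau\in A\Big]=\mathbb E_\theta\big[H(\theta)^\tau;\ S_\tau\in A\big].$$
The left side is common to both agents, and $1\le\tau<\infty$. So $H(\theta)=1$ implies $H'(\theta)=1$. In that case $S_\tau$ has the same law under $\mathbb P_\theta$ and $\mathbb P'_\theta$.

For $\eta=(\eta_2,\dots,\eta_{X-1})$, let $\theta(t,\eta)=(1-t-\sum_x\eta_x,\ t,\ \eta)$. At $\eta=0$, the strictly convex function $t\mapsto H(\theta(t,\eta))-1$ has simple roots 0 and 1. For small $\eta$ it therefore has roots $t_-$ near 0 and $t_+$ near 1. Let $\mathbb P_\pm$ be the corresponding tilts.

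At $\eta=0$, $\mathbb E_+\log(B_1/B_x)$ is a positive Kullback–Leibler divergence for each $x\ne1$. By continuity of $\nabla H$ and $\nabla H'$, for small $\eta$ both agents satisfy

$$\mathbb E_+\log(B_1/B_x)>0\quad(x\ne1),\qquad\mathbb E_-\log(B_0/B_x)>0\quad(x\ne0).\tag{13}$$

Fix such an $\eta$.

**Step 4: the boundary is asymptotically flat.** Let $\rho,q_0,\kappa$ be the constants of the pair $(B_0,B_1)$, and put $b_L=\log(L/(w_1\kappa))$. We claim that for each $\delta>0$, $\mathbb P_+$-almost surely,

$$N(b_L-\delta)\le\tau\le N(b_L+\delta)\quad\text{for all large }L.\tag{14}$$

Since $\Phi(\overline z,L)=L$, Lemma 5(i) gives $\overline z\le b_L+o(1)$. This proves the upper bound.

For the lower bound, (13) and the strong law give $\gamma>0$ and a finite random $A$ such that, for all $n$,
$$\sum_{x\ne1}\frac{\ell_n(x)}{\ell_n(1)}\le Ae^{-\gamma n},\qquad S_n\le An.$$
Choose $n_L=O(\log L)$ with $\rho^{n_L}\le L^{-2}$. Measure costs at time $n$ in units of $\ell_n(1)$, so that stopping costs $L\min(1,e^{-S_n})$.

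If $S_n\le\frac12\log L$, stopping costs at least $\sqrt L$. A fixed-sample test with $n_L$ further observations costs $O((1+A)\log L)$. So the agent continues.

If $\frac12\log L<S_n\le b_L-\delta$, consider the following strategy. Sample until $S$ first exceeds its present value, then take action 1. If this has not happened after $n_L$ observations, take action 0. Its cost is at most
$$w_1\mathbb E_1N_++n_L\,cAe^{-\gamma n}+(1-q_0)Le^{-S_n}+1/L.$$
Here $n\ge(\log L)/(2A)$, so the second term tends to 0 uniformly over such $n$. Also $q_0Le^{-S_n}\ge e^\delta w_1\mathbb E_1N_+$. So this strategy beats stopping for large $L$, which proves (14). The same argument applies to $B'$, with $b'_L-b_L$ constant.

**Step 5: the ladder heights have the same laws.** In the nonlattice case, (F3) gives
$$\limsup_{L\to\infty}\mathbb P_+\big(N(b_L-\delta)\ne N(b_L+\delta)\big)\le2\delta/\mathbb E_+U.$$
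By (14), $S_\tau-b_L$ then converges to the overshoot law in (F3). In the lattice case, $S_\tau-h\lceil b_L/h\rceil$ converges to the lattice overshoot law, provided $b_L$ stays a fixed distance from $h\mathbb Z$.

The law of $S_\tau$ is common to both agents. Suppose the steps of one walk generate $h\mathbb Z$. Then $S_\tau\in h\mathbb Z$ for both agents. The other agent's limit cannot have a density, so its steps generate some $h'\mathbb Z$. Its limit has an atom at 0, so every large multiple of $h'$ is an atom of $S_\tau$ for some $L$. Hence $h'\in h\mathbb Z$, and $h=h'$ by symmetry.

Thus both walks are nonlattice, or both have the same lattice. Let $L\to\infty$ along a sequence on which both limits hold and the bounded difference of the two centerings converges. The limit laws are translates of each other. Both supports start at 0, so the laws are equal.

By (F3), $S_{N_+}$ has the same law under $\mathbb P_+$ and $\mathbb P'_+$. Exchanging states 0 and 1 shows that $S_{N_-}$ has the same law under $\mathbb P_-$ and $\mathbb P'_-$.

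**Step 6: factorization and continuation.** For $t_-<t<t_+$, apply (F2) to the measure
$$e^{(t-t_+)z}\,\mathbb P_+(S_1\in dz)=e^{(t-t_-)z}\,\mathbb P_-(S_1\in dz).$$
This gives
$$1-H(\theta(t,\eta))=(1-\chi_0)\big(1-\mathbb E_+e^{(t-t_+)S_{N_+}}\big)\big(1-\mathbb E_-e^{(t-t_-)S_{N_-}}\big).$$
The number $\chi_0$ does not depend on $t$, because it weights paths that end at 0. By Step 5, the ratio $(1-H')/(1-H)$ does not depend on $t$, for any small $\eta$.

This ratio is real analytic on the open simplex, where $H,H'<1$. Its derivative in the direction $e_1-e_0$ vanishes on an open subset, hence everywhere. The pair of states was arbitrary, so the ratio is a constant $\lambda>0$.

Both sensors are regular, so we may exchange the agents and assume $\lambda\le1$. As in Appendix B, $B'$ is then Blackwell equivalent to $B^{[\lambda]}$. So $(B,c'/\lambda)$ and $(B,c)$ have the same risk. In an environment where the agent with the higher continue cost samples, the other has strictly smaller risk. Hence $c'=\lambda c$ and $\psi'=\psi$. ∎

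## Appendix E. Proof of Theorem 4

### E.1 Consistency

Fix $s$. By (3) and the strong law, $\limsup\hat R(s)\le R(s)$.

For any strategy, let $Y_n=\min(\tau,n)+s(x,a)\mathbf 1\{\tau\le n\}$. Truncating the strategy at time $n$ costs at most
$$\mathbb EY_n+\|s\|_\infty\mathbb P(\tau>n)\le(1+\|s\|_\infty/n)\,\mathbb EY_n.$$
So $\mathbb EY_n\ge R(s)/(1+\|s\|_\infty/n)$. Also, $Y_n$ is bounded and $Y_n\le\tau+s(x,a)$. Hoeffding's inequality, a union bound over $m\le M$ and the Borel–Cantelli lemma give $\liminf\hat R(s)\ge R(s)/(1+\|s\|_\infty/n)$. Letting $n\to\infty$ shows that $\hat R(s)\to R(s)$ almost surely.

The same truncation shows that $R_B(s)$ is the limit of the horizon-$n$ risks, uniformly in $B$. These are continuous in $\Delta$, because each of the $n$ observations can be simulated with total variation error $\Delta$. So $B\mapsto R_B(s)$ is continuous.

Every limit point of $\hat B$ therefore has the same risk as $B$ at each $u_i$, and so on $\mathcal S$. By Theorem 1 it is Blackwell equivalent to $B$. Compactness (F4) completes the proof. ∎

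### E.2 Sample complexity

Put $\varepsilon=L^{-1/2}$. Constants depend only on $D$ and $\pi$, and $L$ is large. On $\mathcal B_D$ we have $\zeta=0$. Also $1-\rho=\frac12\mathbb E_1(1-e^{-\xi/2})^2$ is bounded below, because $\mathbb P_1(|\xi|>1/(4D))\ge\frac12$. So Lemma 5 holds uniformly over $\mathcal B_D$. Finally, $W$ has the law of $(\xi+\tilde W)^+$ with $\tilde W$ an independent copy, so its density on $(0,\infty)$ is at most $D$.

**Step 1: estimating the risk.** The agent continues only when $|S_n|\le\log(L^2/\min_xw_x)$. Hence $\mathbb P(\tau>n)\le CL\rho^n$. Apply Bernstein's inequality to the stopping times and Hoeffding's inequality to the error frequencies. With probability at least $1-\delta$, in all environments, mean stopping times are estimated within $CL^{-3}\log L$ and error probabilities within $CL^{-3}$.

With the net property, this gives $|\hat R-R|\le C/L$ on $[0,L^2]^2$. Writing $B'=\hat B$, we get $|R-R'|\le C\varepsilon^2$ there.

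Let $g,g'$ be supergradients of $R(\cdot,L_1),R'(\cdot,L_1)$ at $u,u'$, with $u,u',L_1\le L^2$. Adding the two supergradient inequalities gives

$$(g-g')(u-u')\le C\varepsilon^2.\tag{15}$$

We use (15) with the supergradients of Lemma 5(ii), and also with the agents or the states exchanged.

**Step 2: the constant $k$.** For $L_1\in[L,L^2]$, take $u=T(L_1)$ with $g=1$, and $u'=T'(L_1)$ with $g'\le1-q'_0$. This gives $|T-T'|\le C\varepsilon^2$ on $[L,L^2]$.

Next take $u=\Phi(\varepsilon,L)$ and $u'=T'(L)$. Lemma 5(i) gives $u-u'\ge\varepsilon/C$. Also $g\ge1-q_0-C\varepsilon$ and $g'\le1-q'_0$. So $|q_x-q'_x|\le C\varepsilon$, and $|k-k'|\le C\varepsilon$ by (5).

**Step 3: the maxima.** By Lemma 5(i) and Step 2, a large enough constant $A$ satisfies
$$\Phi(z+A\varepsilon,L)-\Phi'(z,L)\ge\varepsilon\qquad(0\le z\le\tfrac12\log L).$$
By (15) and the density bound, the two tails of $W$ differ by at most $C\varepsilon$ on this range. Both tails are at most $e^{-z}$. Hence
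$$|\mathbb P_0(W>z)-\mathbb P'_0(W>z)|\le\min(C\varepsilon,e^{-z})\qquad(z\ge0).$$

**Step 4: inversion.** Formulas (4) and (6) extend analytically to $t=\frac12+i\omega$. There $|\chi_+|\le1$, so $|\mathbb E_0e^{tW}|\ge q_0/2$. By Step 3,
$$|\mathbb E_0e^{tW}-\mathbb E'_0e^{tW}|\le|t|\int_0^\infty e^{z/2}\min(C\varepsilon,e^{-z})\,dz\le C|t|\sqrt\varepsilon.$$
The same bounds hold for $W_1$. So (4) gives $|H(t)-H'(t)|\le\min(2,C|t|\sqrt\varepsilon)$.

The identity $e^{-|z|/2}=\frac1{2\pi}\int e^{i\omega z}|t|^{-2}d\omega$ gives, for $0<p<1$,
$$\int\min\{(1-p)B_0,pB_1\}=\frac1{2\pi}\int(1-p)^{1-t}p^t\,\frac{H(t)}{|t|^2}\,d\omega.$$
By (F4),
$$\Delta(B,B')\le C\int\frac{\min(1,|t|\sqrt\varepsilon)}{|t|^2}\,d\omega\le C\sqrt\varepsilon\log(1/\varepsilon)\le CL^{-1/4}\log L.\qquad∎$$
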